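\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{A covering argument for evaluating three noisy judges\\ on unlabeled data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Corrada-Emmanuel used a Gr\"obner basis computation to show that the votes of three error independent binary classifiers leave exactly two candidates for the label prevalence and the six label accuracies. This paper proves the theorem without solving its equations. A candidate consists of a weight and two points in three-dimensional space. One product of three linear factors shows that planes drawn through the points of any rival candidate must cover the true points. The pigeonhole principle then forces the points to coincide. The proof uses no elimination, square roots, matrices or induction, and it accounts for all complex solutions. The original statement omits a non-degeneracy hypothesis, which is supplied and shown to be necessary. The closed formulas for the two candidates follow from the same linear factors.
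\end{abstract}

\section{Introduction}

The counters of a streaming algorithm can test a guess without solving for anything. Consider three counters for a stream of numbers,
\[
n,\qquad \sum_{s=1}^n x(s),\qquad \sum_{s=1}^n x(s)^2 .
\]
They determine the average of every quadratic polynomial. If only the values $a$ and $b$ occurred, then $(x-a)(x-b)$ must average to zero, whatever their proportions. This paper uses a test of that kind to prove the main theorem of Corrada-Emmanuel \cite[Theorem 2]{CE23}.

Three classifiers vote on $n$ items whose true labels, $\alpha$ or $\beta$, are hidden. Let $x_i=1$ when classifier $i$ votes $\alpha$ on an item, and $x_i=0$ otherwise. The \emph{data sketch} records the frequency $f_e$ of each voting pattern $e\in\{0,1\}^3$. The unknowns are the prevalence $P_\alpha$ and the label accuracies $P_{i,\alpha}$, $P_{i,\beta}$. They are written here as
\[
p=P_\alpha,\qquad u_i=P_{i,\alpha},\qquad v_i=1-P_{i,\beta}.
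\]
So $u$ is the average of $x=(x_1,x_2,x_3)$ over the $\alpha$ items, and $v$ is its average over the $\beta$ items. The eight generating equations of \cite{CE23} become
\begin{equation}\label{eq:gen}
f_e=p\,\chi_e(u)+(1-p)\,\chi_e(v),\qquad
\chi_e(x)=\prod_{i:\,e_i=1}x_i\prod_{i:\,e_i=0}(1-x_i).
\end{equation}
Their set of solutions $V\subset\mathbb C^7$ is the \emph{evaluation variety}. Every solution $(p,u,v)$ has a \emph{mirror} solution $(1-p,v,u)$.

Theorem~\ref{th:encode} shows that the true evaluation point of independent classifiers lies in $V$. Theorem~\ref{th:main} shows that $V$ contains only that point and its mirror. Their proofs, in Section~\ref{sec:main}, are the whole argument. No outside result is used in any proof in this paper.

\subsection{A necessary hypothesis on the true evaluation point}

The theorem is printed in \cite{CE23} with no hypothesis besides independence, and in that form it has exceptions. Take sixteen items, eight of each label, with every voting pattern occurring once under each label. The classifiers are independent and every $f_e$ equals $1/8$. Then $u=v=(\frac12,\frac12,\frac12)$ solves \eqref{eq:gen} for every $p$.

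Call the true evaluation point \emph{non-degenerate} if
\begin{equation}\label{eq:nd}
0<p<1\qquad\text{and}\qquad u_i\ne v_i\quad(i=1,2,3).
\end{equation}
This says that both labels occur and that no classifier lies on the line $P_{i,\alpha}+P_{i,\beta}=1$, called a blind spot in \cite{CE23}. Assuming it loses nothing. Theorem~\ref{th:degenerate} shows that $V$ is infinite whenever it fails.

\subsection{Error independence on a finite test}

Independence has the sample meaning given to it in \cite{CE23}. Let $c_i$ be $1$ when classifier $i$ is correct and $0$ otherwise. The classifiers are \emph{independent} if, for each label $\ell$ and each set $S$ of two or three classifiers, $\prod_{i\in S}(c_i-P_{i,\ell})$ sums to zero over the items with label $\ell$. For a single classifier this holds by the definition of its accuracy.

On $\alpha$ items $c_i-P_{i,\alpha}=x_i-u_i$, and on $\beta$ items $c_i-P_{i,\beta}=-(x_i-v_i)$. So independence says that, for every non-empty $S\subseteq\{1,2,3\}$,
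\begin{equation}\label{eq:ind}
\sum_{\alpha\text{ items}}\ \prod_{i\in S}(x_i-u_i)=0,\qquad
\sum_{\beta\text{ items}}\ \prod_{i\in S}(x_i-v_i)=0 .
\end{equation}
If a label does not occur, its accuracies may be given any values.

\subsection{Previous work and related proofs}

Equations \eqref{eq:gen} are those of the latent class model with two classes and three binary items. Their solution is in Lazarsfeld and Henry \cite{LH} and in Pearl and Tarsi \cite{PT}. Its most economical form uses central moments, as in Settimi and Smith \cite{SS} and Zwiernik and Smith \cite[Section 1]{ZS}. Klaere and Liebscher \cite{KL} give a full analysis that includes complex solutions and degenerate cases. The proof in \cite{CE23} uses computer algebra instead, and the resulting equations are written out in \cite{CE24}.

The theorem is also the rank two case of Kruskal's uniqueness theorem for tensor decompositions \cite{Kruskal}. That case is usually proved by simultaneous diagonalization, as in Rhodes \cite[Lemma 1 and Corollary 2]{Rhodes}. Newer proofs of Kruskal's theorem use a splitting theorem for product tensors \cite{LP} or contraction varieties \cite{BL}.

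The closest work is by Tahmasebi, Motahari and Maddah-Ali \cite[Theorem 3]{TMM}. Up to sign, their characteristic polynomial is the average of $\prod_i(x_i-t_i)$ as a function of $t$. They remove terms from it by substituting coordinates of true and rival components for the $t_i$. The test polynomials used here are that same device. Their proof removes terms one at a time, in an induction with two cases. One case is settled by comparing factorizations of polynomials, and the other is shown to be impossible.

The idea of annihilating the points of a mixture with a polynomial is much older, and goes back to Prony \cite{Prony}. What this paper adds is to remove all the rival terms at once, read the result as a covering by planes, and finish by pigeonhole. To my knowledge that argument is new. None of the theorem statements is claimed as new.

\section{Using moments to solve the evaluation equations}\label{sec:moments}

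The shortest of the known proofs that solve the system is recalled here for comparison. Write $\avg{g}$ for the average of $g(x)$ over all $n$ items, and define
\begin{equation}\label{eq:moments}
m_i=\avg{x_i},\quad y_i=x_i-m_i,\quad \Delta_{ij}=\avg{y_iy_j},\quad
T=\avg{y_1y_2y_3},\quad D=\Delta_{12}\Delta_{13}\Delta_{23}.
\end{equation}
With $d_i=u_i-v_i$, one first transforms \eqref{eq:gen} into
\[
m_i=v_i+p\,d_i,\qquad \Delta_{ij}=p(1-p)\,d_id_j\quad(i\neq j),\qquad
T=p(1-p)(1-2p)\,d_1d_2d_3 .
\]
One then finds the identity $T^2+4D=\bigl(p(1-p)\,d_1d_2d_3\bigr)^2$. For each choice of square root, one checks that the denominators are non-zero and recovers the $d_i$, then $p$, then $u$ and $v$.

\subsection{The drawbacks of counting by solving}

This route is elementary, but it needs a change of coordinates, a third moment computation and a discriminant identity before it can count the solutions. The elimination in \cite{CE23} has a further difficulty. It attaches one solution to each root of a quadratic in $p$. On a balanced test both solutions have $p=1/2$, so that step fails although the theorem remains true. Comparing a rival solution directly with the true one avoids all of this.

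\section{Evaluation of sample independent classifiers by covering}\label{sec:main}

Call a polynomial \emph{multiaffine} if it has degree at most one in each variable. The first theorem allows any such polynomial to be used in place of the $\chi_e$.

\begin{theorem}\label{th:encode}
A point $(p,u,v)$ lies in $V$ if and only if
\begin{equation}\label{eq:test}
\avg{g}=p\,g(u)+(1-p)\,g(v)\qquad\text{for every multiaffine } g .
\end{equation}
The true evaluation point of independent classifiers lies in $V$.
\end{theorem}

\begin{proof}
Since $\avg{\chi_e}=f_e$, equations \eqref{eq:gen} are the cases $g=\chi_e$ of \eqref{eq:test}. The $\chi_e$ span the multiaffine polynomials, so the first claim follows by linearity.

Now let $(p,u,v)$ be the true point. Expanded about $u$, a multiaffine $g$ is $g(u)$ plus a linear combination of the products $\prod_{i\in S}(x_i-u_i)$ with $S$ non-empty. By \eqref{eq:ind}, its sum over the $\alpha$ items is $np\,g(u)$. In the same way its sum over the $\beta$ items is $n(1-p)\,g(v)$. Adding these gives \eqref{eq:test}.
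\end{proof}

The true solution and a rival involve four points in all. Three classifiers supply enough linear factors to remove three of them.

\begin{theorem}\label{th:main}
For three independent classifiers with a non-degenerate true evaluation point $(p,u,v)$, the evaluation variety has exactly two points: $(p,u,v)$ and $(1-p,v,u)$.
\end{theorem}

\begin{proof}
Both points lie in $V$ by Theorem~\ref{th:encode}, and they differ because $u\ne v$. Let $(p',u',v')$ be any point of $V$, and consider the planes $A_i=\{x_i=u'_i\}$ and $B_j=\{x_j=v'_j\}$ in $\mathbb C^3$.

For any ordering $i,j,k$ of $1,2,3$, the multiaffine polynomial
\[
g=(x_i-u'_i)(x_j-v'_j)(x_k-v_k)
\]
vanishes at $u'$, $v'$ and $v$. Applying \eqref{eq:test} to both solutions gives $0=\avg g=p\,g(u)$. Since $p\,(u_k-v_k)\ne0$, the point $u$ lies on $A_i$ or $B_j$. Using $x_k-u_k$ as the last factor shows the same for $v$. Neither plane contains both points, because $u$ and $v$ differ in every coordinate. Hence
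\[
\text{for } i\ne j,\quad A_i \text{ contains exactly one of } u,v, \text{ and } B_j \text{ contains only the other.}
\]
Any two of $A_1,A_2,A_3$ are paired in this way with a common $B_j$, so all three contain the same one of $u,v$. They meet only in $u'$, so that point is $u'$. The other point lies on every $B_j$, so it is $v'$.

After mirroring the rival if necessary, $(u',v')=(u,v)$. Then $g=x_1$ in \eqref{eq:test} gives $(p'-p)(u_1-v_1)=0$, so $p'=p$.
\end{proof}

Nothing was assumed about the rival. It could have been complex, degenerate or outside the unit cube. Balanced tests needed no separate treatment. Table~\ref{tbl} compares this proof with the earlier ones.

\begin{table}[ht]
\centering
\caption{What each proof uses to exclude a third solution.}\label{tbl}
\begin{tabular}{lp{8cm}}
\toprule
Proof & Steps\\
\midrule
Elimination \cite{CE23} & Gr\"obner basis by computer, a quadratic, back-substitution\\
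Moments \cite{SS,ZS,KL} & Second and third central moments, discriminant identity, square root, back-substitution\\
Diagonalization \cite{Rhodes} & Rank argument for the rival, matrix inversion, matching of eigenspaces, rescaling\\
Characteristic polynomial \cite{TMM} & Test products, induction, two cases, comparison of factorizations\\
\midrule
Covering & Test products, pigeonhole\\
\bottomrule
\end{tabular}
\end{table}

\section{Formulas and failure modes of the independent evaluator}

Theorem~\ref{th:main} needed no formula for the two points, but an evaluator does. The first two factors of the test polynomial supply it. The notation is that of \eqref{eq:moments}, and the formulas agree with \cite[Theorem 6]{KL}.

\begin{theorem}\label{th:formula}
Under the hypotheses of Theorem~\ref{th:main}, $D\neq0$ and $T^2+4D$ is the square of a non-zero rational number. The two points of $V$ are
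\[
p=\frac12-\frac{T}{2\sigma},\qquad
u_i=m_i+\frac{T+\sigma}{2\Delta_{jk}},\qquad
v_i=m_i+\frac{T-\sigma}{2\Delta_{jk}},
\]
where $\{i,j,k\}=\{1,2,3\}$ and $\sigma=\pm\sqrt{T^2+4D}$.
\end{theorem}

\begin{proof}
Work at the true point. By \eqref{eq:test}, $m_i=pu_i+(1-p)v_i$, so
\begin{equation}\label{eq:ab}
a_i:=u_i-m_i=(1-p)(u_i-v_i),\qquad b_i:=v_i-m_i=-p\,(u_i-v_i).
\end{equation}
These numbers are non-zero. The polynomial $(x_i-u_i)(x_j-v_j)=(y_i-a_i)(y_j-b_j)$ vanishes at $u$ and $v$. By \eqref{eq:test}, both it and its product with $y_k$ average to zero. That is,
\[
\Delta_{ij}=-a_ib_j,\qquad T=\Delta_{jk}a_i+\Delta_{ik}b_j .
\]
In particular $D\ne0$. Put $r=\Delta_{jk}a_i$ and $s=\Delta_{ik}b_j=-a_kb_ib_j=\Delta_{jk}b_i$. Then $r+s=T$ and $rs=-D$, so $\sigma=r-s$ satisfies $\sigma^2=T^2+4D$. Also
\[
\sigma=\Delta_{jk}(u_i-v_i)=p(1-p)(u_1-v_1)(u_2-v_2)(u_3-v_3)
\]
is rational, non-zero and independent of the ordering $i,j,k$. The stated formulas are the equations $s=-p\sigma$, $r=(T+\sigma)/2$ and $s=(T-\sigma)/2$. Changing the sign of $\sigma$ gives the mirror point.
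\end{proof}

This recovers the prevalence estimate of \cite{CE23,CE24}. Those papers count $\beta$ votes, which changes the sign of $T$ but not the pair of estimates. It also recovers their alarm: an irrational square root shows that the assumptions of the evaluator have failed.

\subsection{The variety at degenerate evaluation points}

The next theorem shows that Theorem~\ref{th:main} covers every test on which the conclusion of \cite[Theorem 2]{CE23} is true. For a description of the degenerate varieties, see \cite[Proposition 9]{KL}.

\begin{theorem}\label{th:degenerate}
If three classifiers are independent and their true evaluation point violates \eqref{eq:nd}, then $V$ is infinite.
\end{theorem}

\begin{proof}
Start from the true point. If $p$ is $0$ or $1$, then $u$ or $v$ can be changed freely. If $u=v$, then $p$ can.

Otherwise, renumber so that $u_1\ne v_1$ and $u_3=v_3$. In \eqref{eq:ab} this gives $a_1\ne0$ and $a_3=b_3=0$. Keep $p$ and $m$ fixed, multiply $a_1,b_1$ by any $t\ne0$, and divide $a_2,b_2$ by $t$. Consider the right side of \eqref{eq:test} on the products of distinct $y_i$, which span the multiaffine polynomials. It remains $1$ on the empty product. It remains $0$ on each $y_i$ and on each product containing $y_3$. On $y_1y_2$ the factors of $t$ cancel. So each $t$ gives a different point of $V$.
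\end{proof}

\section{A covering for any number of hidden classes}

The theorem of \cite{TMM} allows $K$ hidden classes, so one may ask whether the proof above is shorter only because $K=2$. It is not. The same argument proves their theorem for binary votes \cite[Theorem 3]{TMM} for every $K\ge2$, still with no induction or cases. Nothing above depends on this section.

\begin{theorem}
Let $K\ge2$ and $N\ge 2K-1$. Suppose any two of $z^1,\dots,z^K\in\mathbb C^N$ differ in each of the first $2K-1$ coordinates, and let $w_1,\dots,w_K$ be non-zero. Suppose points $\tilde z^b\in\mathbb C^N$ and weights $\tilde w_b\in\mathbb C$ satisfy
\[
\sum_{a=1}^K w_a\,g(z^a)=\sum_{b=1}^K \tilde w_b\,g(\tilde z^b)\qquad\text{for every multiaffine } g .
\]
Then the pairs $(\tilde w_b,\tilde z^b)$ are the pairs $(w_a,z^a)$ in some order.
\end{theorem}

\begin{proof}
Choose distinct $i_1,\dots,i_K$ in $I=\{1,\dots,2K-1\}$, and let $H_b$ be the hyperplane $x_{i_b}=\tilde z^b_{i_b}$. For each $a$, list the $K-1$ unused indices of $I$ as $k_c$, $c\ne a$, and put $h_a=\prod_{c\ne a}(x_{k_c}-z^c_{k_c})$. This vanishes at $z^c$ exactly when $c\neq a$. Taking $g=h_a\prod_b(x_{i_b}-\tilde z^b_{i_b})$ shows that $z^a$ lies on some $H_b$.

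No $H_b$ contains two of the $K$ points $z^a$. So each contains exactly one, namely the one missed by the other hyperplanes. This point does not depend on $i_b$: given two values for $i_b$, the other $K-1$ indices can be chosen to avoid both, since $K+1\le2K-1$. After renumbering, each $\tilde z^a$ therefore agrees with $z^a$ in all coordinates in $I$. Now $g=h_a$ gives $\tilde w_a=w_a$, and $g=h_ax_l$ gives $\tilde z^a_l=z^a_l$ for each $l\notin I$.
\end{proof}

\section{Advantages and disadvantages of the covering argument}

The main advantage of the argument is that it involves almost no calculation. The test polynomial is evaluated in factored form and is never expanded. The argument also explains the number three. Two classifiers are spent removing the rival's points, and the third separates the true points from each other.

Its disadvantage is that it starts from a solution known to exist. It does not decide whether the sketch of a correlated ensemble has a solution, or whether that solution lies in the unit cube. Those questions are answered in \cite{KL}. The saving is also mainly in the two-point theorem itself. Deriving the explicit formulas of Theorem~\ref{th:formula} takes about as much work as the moment calculation of Section~\ref{sec:moments}.

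\section{Broader Impacts}

The guarantee behind an evaluator proposed for safety monitoring can be checked by hand in a few lines. It still requires exact error independence and non-degeneracy, and choosing between the two points still requires information from outside the sketch.

\end{document}
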